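# Minimax Optimality of the Frank-Wolfe Algorithm over Learned Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth convex function over a compact convex domain that must be learned from independent samples. Instead of Hausdorff convergence of the domain estimators, we assume only that each fixed linear objective can be optimized with error $m^{-r}$ from $m$ samples, where $0<r\le 1$. We prove that the dimension-free minimax error with $n$ samples is then of exact order $n^{-r/(1+r)}$. The Frank-Wolfe algorithm attains this rate when every step receives fresh data. No procedure does better, even if computation is unlimited, all estimated points are feasible, a single linear constraint is unknown, and only the optimal value is requested. Solving the estimated problem exactly guarantees only $n^{-r/2}$. In dimension $d$, passing from linear to smooth convex objectives at accuracy $\delta$ multiplies the sample size by a worst-case factor of order $\min\{d,1/\delta\}$. The lower bounds embed secret sharing schemes into convex bodies.

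**Keywords.** Frank-Wolfe Algorithm · Data-Driven Optimization · Unknown Constraints · Minimax Lower Bounds · Random Convex Sets

## 1. Introduction

The Frank-Wolfe algorithm [2] reduces convex optimization to linear optimization. Consider the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in D, \tag{P}$$

with $f$ smooth and convex, $D$ compact and convex, and optimal value $\mathrm P^\star$. The algorithm performs the steps

$$s_j\in\operatorname*{arg\,min}_{s\in K_j}\langle\nabla f(x_{j-1}),s\rangle,\qquad x_j=x_{j-1}+\frac{2}{j+1}(s_j-x_{j-1}) \tag{1}$$

with $K_j=D$. It reaches accuracy $\varepsilon$ after $O(1/\varepsilon)$ calls to a linear minimization oracle (LMO), and this count is optimal [3, 4].

When $D$ is learned from data, samples are a second resource. Kaiser and Sutter [1] run (1) with $K_j=\mathbf D_j$, an estimate of $D$ that is refined as samples arrive. They show that a Hausdorff error of order $n^{-r}$ yields an objective error of the same order. Their benchmark is *re-solving*, that is, minimizing $f$ exactly over $\mathbf D_n$.

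Hausdorff convergence requires one sample to solve all linear problems over $D$ simultaneously. In high dimension this is much harder than solving any one of them. This raises the statistical version of the question that the Frank-Wolfe algorithm answers computationally: *if each linear problem over $D$ can be solved from a given amount of data, how much data does a convex problem need?*

**Our Setting.** Let $\sigma_K$ denote the support function of $K$. We replace the expected Hausdorff error $\mathbb E\sup_{\|u\|=1}|\sigma_{\mathbf D_m}(u)-\sigma_D(u)|$ by the smaller quantity

$$\sup_{\|u\|=1}\mathbb E\,|\sigma_{\mathbf D_m}(u)-\sigma_D(u)|$$

and assume that it is at most $m^{-r}$. For example, an average of $m$ independent bounded random sets has $r=1/2$ in every dimension, although its Hausdorff error can be of constant order (Section 5). The following method is natural under this assumption.

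> **Algorithm 1 (Frank-Wolfe with Fresh Batches).** Start from an arbitrary point $\mathbf X_0$ of the unit ball. For $j=1,2,\dots$:
> 1. Draw $\lceil j^{1/r}\rceil$ new samples.
> 2. Let $\mathbf K_j$ be the domain estimate computed from these samples alone.
> 3. Perform step (1) over $\mathbf K_j$ to obtain $\mathbf X_j$.

Discarding each batch after one LMO call looks wasteful. Our main result is that, in the worst case, no other use of the data gains more than a constant factor.

**Contributions.**

- We determine the minimax rate. Algorithm 1 has error $O(n^{-r/(1+r)})$ after $n$ samples (Theorem 1). Our main theorem is a matching lower bound for *all* procedures, even when $\mathbf D_m\subseteq D$ (Theorem 3).
- For such inner estimators, we show that re-solving and the recursion of [1] are consistent in every dimension, but that their worst-case rate is exactly $n^{-r/2}$ (Theorem 2).
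- In dimension $d$, we show that the worst-case sample overhead of convex over linear optimization at accuracy $\delta$ is of order $\min\{d,1/\delta\}$ (Theorem 4).
- For $r\le1/2$, we obtain the minimax lower bound, up to logarithms, in dimension $O(n^{2/3}\log^2 n)$ (Theorem 5).

At the parametric rate $r=1/2$, a linear objective thus takes $\varepsilon^{-2}$ samples, a smooth convex objective takes $\varepsilon^{-3}$, and re-solving may take $\varepsilon^{-4}$.

**Related Work.** Lower bounds for conditional gradient methods count oracle calls, both in the classical results [3, 4] and in recent ones for strongly convex sets [5, 6]. They do not bound sample sizes, since one sample can be used for arbitrarily many calls. Frank-Wolfe steps with inexact or sample-based linear solvers are well understood [3, 7, 8], and the proof of Theorem 1 follows that standard analysis.

The closest result in spirit is due to Blanc, Hayderi, Koch and Tan [9], who prove that the sample overhead of smooth boosting is unavoidable up to logarithmic factors. Their theorem concerns Boolean concept classes and uses a different construction. For a known domain and an unknown nonsmooth objective, uniform convergence and empirical minimization can fail [10, 11], and reusing data can be harmful [12]. In adaptive data analysis, $k$ adaptively chosen scalar queries can be answered with a sample overhead of about $\sqrt k$ [13], and lower bounds rely on an adversarial analyst [14]. In our setting the overhead is linear in the number of steps, and the objective is fixed and known.

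We borrow replicated secret sharing from Ito, Saito and Nishizeki [15], the link between codes and secret sharing from Massey [16], and the Gilbert–Varshamov argument. The upper bounds use Maurey's averaging argument [17] and the compression argument of the scenario approach [18].

**Structure.** Section 2 introduces the statistical model. Section 3 analyzes the algorithms, Section 4 proves the minimax lower bounds, and Section 5 gives two examples. The remaining proofs are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The space $H$ is Euclidean of dimension $d$, its closed unit ball is $E$, and $\mathscr D$ is the family of nonempty compact convex subsets of $E$. We set $\sigma_K(u)=\max_{x\in K}\langle u,x\rangle$ and $\operatorname{Var}\mathbf Y=\mathbb E\|\mathbf Y-\mathbb E\mathbf Y\|^2$. Random objects are bold, and minimizers are chosen measurably.

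## 2. Statistical Formulation

Throughout, $f:H\to\mathbb R$ is known and convex, $\nabla f$ is $1$-Lipschitz, and $\|\nabla f\|\le2$ on $E$. We write $x^\star$ for a solution of (P).

### 2.1. Domain Estimators

**Definition 1 (Directional Error).** For a random set $\mathbf K\in\mathscr D$ and $D\in\mathscr D$, let

$$\operatorname{err}(\mathbf K,D)=\sup_{\|u\|=1}\mathbb E\,|\sigma_{\mathbf K}(u)-\sigma_D(u)|.$$

**Definition 2 (Model).** A *model* consists of sample distributions $\mathbb P_\theta$ and domains $D_\theta\in\mathscr D$, indexed by $\theta\in\Theta$, and of measurable maps $A_m$ that do not depend on $\theta$. For independent samples $\mathbf Z_1,\mathbf Z_2,\dots$ from $\mathbb P_\theta$, the domain estimators are $\mathbf D_m=A_m(\mathbf Z_1,\dots,\mathbf Z_m)\in\mathscr D$.

**Assumption 1.** For a given $r\in(0,1]$, we have $\operatorname{err}(\mathbf D_m,D_\theta)\le m^{-r}$ for all $m$ and $\theta$.

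**Assumption 2.** We have $\mathbf D_m\subseteq D_\theta$ almost surely for all $m$ and $\theta$.

Assumption 2 is the almost sure form of the inner approximation property in [1, Section 4.2].

**Remark 1.** Together, the assumptions say exactly that linear problems can be solved feasibly at rate $m^{-r}$. Suppose a method returns, for each unit vector $u$, a point of $D_\theta$ with expected suboptimality at most $m^{-r}$. The closed convex hull of its answers over a countable dense set of directions then satisfies both assumptions. Conversely, the LMO of $\mathbf D_m$ is such a method.

### 2.2. Procedures and Risk

A *procedure* is any randomized measurable function $\hat{\mathbf P}$ of $n$ samples. It may depend on $f$ and on the whole model. Its *risk* is

$$\sup_{\theta}\ \mathbb E_\theta|\hat{\mathbf P}-\mathrm P^\star_\theta|,\qquad \mathrm P^\star_\theta=\min_{D_\theta}f.$$

A method that returns a point $\mathbf X$ is judged through $\hat{\mathbf P}=f(\mathbf X)$, as in [1]. Since $f(x)-\mathrm P^\star\ge-2\operatorname{dist}(x,D)$, lower bounds on the risk also apply to finding nearly feasible, nearly optimal points.

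Our lower bounds for smooth objectives all use

$$f_0(y,t)=t+\tfrac12\bigl(t^2+\|y\|^2\bigr),\qquad (y,t)\in\mathbb R^{d-1}\times\mathbb R.$$

Minimizing $f_0$ amounts to projecting the point $(0,-1)$ onto $D$.

**Lemma 1.** Fix a prior on $\theta$. Suppose that, for data in an event of probability at least $p$, the alternatives $\mathrm P^\star_\theta=0$ and $\mathrm P^\star_\theta\ge\varepsilon/2$ each have posterior probability $1/2$. Then every procedure has risk at least $p\varepsilon/4$.

*Proof.* On this event, any answer $a$ has posterior expected error at least $\frac12|a|+\frac12(\varepsilon/2-a)_+\ge\varepsilon/4$. ∎

## 3. Convergence Analysis

In this section we fix $\theta$ and omit it.

### 3.1. Preliminaries and Intermediate Results

We begin with the usual Frank-Wolfe estimate, written for changing domains.

**Lemma 2.** Run (1) from $x_0\in E$ over sets $K_j\in\mathscr D$. Put $g_j=\nabla f(x_{j-1})$ and $w_j=2j/(k(k+1))$. Then $x_k=\sum_{j\le k}w_js_j$ and

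$$f(x_k)-\mathrm P^\star\le\frac8{k+1}+\sum_{j=1}^kw_j\min\Bigl\{(\sigma_D-\sigma_{K_j})(-g_j),\ \min_{K_j}f-\mathrm P^\star\Bigr\}.$$

*Proof.* The formula for $x_k$ follows by induction. Let $e_j=f(x_j)-\mathrm P^\star$ and $a_j=e_{j-1}+\langle g_j,s_j-x_{j-1}\rangle$. The linearization of $f$ at $x_{j-1}$ lies below $f$, so $a_j$ is at most each term in the minimum. With $\lambda=2/(j+1)$, smoothness gives $e_j\le(1-\lambda)e_{j-1}+\lambda a_j+2\lambda^2$. Hence

$$\tfrac{j(j+1)}2e_j\le\tfrac{(j-1)j}2e_{j-1}+ja_j+4,$$

and summing over $j$ proves the claim. ∎

A *selection* of a random set $\mathbf K\in\mathscr D$ is a measurable function of $\mathbf K$ with values in $\mathbf K$. The means of all selections form a compact convex set with support function $\mathbb E\sigma_{\mathbf K}$ [19, Section 2.1]. Consequently, if $\operatorname{err}(\mathbf K,D)\le\delta$, then

$$\text{every }x\in D\text{ admits a selection }\mathbf Y\text{ with }\|\mathbb E\mathbf Y-x\|\le\delta. \tag{2}$$

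This selection may have large variance. For inner estimators, the variance can be traded against objective value.

**Lemma 3.** Let $\mathbf K\subseteq D$ and $\operatorname{err}(\mathbf K,D)\le\delta$. For every $\mu>0$ there is a selection $\mathbf Y$ with

$$f(\mathbb E\mathbf Y)\le \mathrm P^\star+\mu+2\delta,\qquad \operatorname{Var}\mathbf Y\le2\delta+2\delta/\mu.$$

*Proof.* For probability measures $\rho$ on $D$, define

$$\Phi(\rho)=f\Bigl(\int x\,d\rho\Bigr)-\mu\int\|x\|^2\,d\rho.$$

The pair of integrals ranges over the compact set $\operatorname{conv}\{(x,\|x\|^2):x\in D\}$. Thus $\Phi$ has a minimizer $\rho$ with finitely many atoms $x_i$ and weights $p_i$. Let $\bar x$ be its mean. Comparison with the point mass at $x^\star$ gives $f(\bar x)\le\mathrm P^\star+\mu$.

Choose $\mathbf Y_i$ for $x_i$ as in (2), and put $v=\sum_ip_i\operatorname{Var}\mathbf Y_i$. Let $\rho'$ be the mixture of the laws of the $\mathbf Y_i$ with weights $p_i$. It is a measure on $D$ because $\mathbf K\subseteq D$. Its mean is within $\delta$ of $\bar x$, and its second moment is at least $\sum_ip_i\|x_i\|^2-2\delta+v$. Therefore

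$$\Phi(\rho)\le\Phi(\rho')\le\Phi(\rho)+2\delta-\mu(v-2\delta),$$

so $v\le2\delta+2\delta/\mu$. The selection $\mathbf Y=\sum_ip_i\mathbf Y_i$ has variance at most $v$ and mean within $\delta$ of $\bar x$. ∎

**Proposition 1.** Let $\mathbf K_1,\dots,\mathbf K_k\subseteq D$ be independent copies of a random set with directional error at most $\delta>0$. Let $\hat{\mathbf P}$ be the minimum of $f$ over the convex hull of their union. Then

$$0\le\mathbb E\hat{\mathbf P}-\mathrm P^\star\le3\delta+2\sqrt{\delta/k}.$$

If $k\ge2d+2$, then also $\mathbb E\hat{\mathbf P}-\mathrm P^\star\le16\delta$.

*Proof.* Averaging $k$ independent copies of the selection from Lemma 3 gives

$$\mathbb E\hat{\mathbf P}\le f(\mathbb E\mathbf Y)+\frac{\operatorname{Var}\mathbf Y}{2k}.$$

The first bound follows with $\mu=\sqrt{\delta/k}$.

For the second bound we may assume $k=2d+2$. For each $I\subseteq[k]$ of size $d+1$, let $\mathbf x_I$ minimize $f$ over $\operatorname{conv}\bigcup_{i\in I}\mathbf K_i$, chosen as a function of these sets. By Carathéodory's theorem, some $\mathbf x_I$ is optimal over the full hull. For this $I$, first-order optimality yields

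$$\hat{\mathbf P}-\mathrm P^\star\le\langle\nabla f(\mathbf x_I),\mathbf x_I-x^\star\rangle\le(\sigma_D-\sigma_{\mathbf K_j})(-\nabla f(\mathbf x_I))\qquad(j\notin I).$$

For fixed $I$, conditionally on $(\mathbf K_i)_{i\in I}$, the $d+1$ terms on the right are independent and nonnegative, with means at most $2\delta$. Markov's inequality and a union bound give

$$\mathbb P[\hat{\mathbf P}-\mathrm P^\star>2t\delta]\le\binom{2d+2}{d+1}t^{-(d+1)}\le(4/t)^{d+1}.$$

Integrating the minimum of this bound and $1$ gives $8\delta(1+1/d)\le16\delta$. ∎

### 3.2. Results on Convergence

**Theorem 1 (Fresh Batches).** Under Assumption 1, the last iterate $\mathbf X_k$ that Algorithm 1 completes within $n$ samples satisfies

$$\mathbb E|f(\mathbf X_k)-\mathrm P^\star|\le\frac{16}{k+1}\le23\,n^{-r/(1+r)}.$$

Under Assumption 2 it is also feasible.

*Proof.* The set $\mathbf K_j$ has directional error at most $1/j$ and is independent of $\mathbf X_{j-1}$. Lemma 2 gives

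$$\mathbb E(f(\mathbf X_k)-\mathrm P^\star)_+\le\frac8{k+1}+\sum_j\frac{2w_j}j=\frac{12}{k+1}.$$

With $g=\nabla f(x^\star)$, convexity gives

$$\mathrm P^\star-f(\mathbf X_k)\le\langle g,x^\star-\mathbf X_k\rangle\le\sum_jw_j|\sigma_{\mathbf K_j}(-g)-\sigma_D(-g)|,$$

and the right side has mean at most $4/(k+1)$. Since step $k+1$ is incomplete, $n<2(k+1)^{1+1/r}$, which gives the second inequality. Feasibility follows from the formula for $x_k$ in Lemma 2. ∎

We next consider methods that use the cumulative estimators.

**Theorem 2 (Cumulative Estimators).**

(a) Under Assumptions 1 and 2, re-solving over $\mathbf D_n$ has risk at most $5n^{-r/2}$. The $n$-th iterate of (1) with $K_j=\mathbf D_j$ has risk at most $18n^{-r/2}$.

(b) For every $n$ and $r\in(0,1]$ there is a model satisfying both assumptions in which, for $f=f_0$, every procedure that sees only $\mathbf D_1,\dots,\mathbf D_n$ has risk at least $n^{-r/2}/32$. Without Assumption 2, this bound can be raised to $1/4$.

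*Proof.* The first claim in (a) is Proposition 1 with $k=1$. Inserting it into Lemma 2 bounds the risk of the recursion by

$$\frac8{n+1}+5\sum_{j\le n}w_jj^{-r/2}\le18n^{-r/2}.$$

Part (b) is proved in Appendix A.1. ∎

### 3.3. Comments on the Assumptions

Theorem 2(b) is a worst-case statement, and additional structure can improve re-solving.

**Remark 2.** Suppose both assumptions hold and $\mathbf D_n$ contains the estimate computed from each sub-batch. Proposition 1 with $k=\lceil n^{r/(1+r)}\rceil$ batches shows that re-solving then has risk $O(n^{-r/(1+r)})$.

**Remark 3.** Suppose both assumptions hold and $D$ is $\alpha$-strongly convex as in [1]. At a boundary point $x$ with outer unit normal $u$, we have $\langle u,x-s\rangle\ge\frac\alpha2\|x-s\|^2$ for all $s\in D$. The selection in (2) then has variance at most $2\delta/\alpha$. Since $x^\star$ is a convex combination of boundary points, re-solving has risk at most $(2+1/\alpha)n^{-r}$.

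## 4. Minimax Lower Bounds

A zero-mean perturbation does not change the expected value of a linear objective, whereas a quadratic objective pays for its variance. We construct domains in which such a perturbation moves any feasible point into *every* domain consistent with the data. Linear problems are then easy long before the data reveal the optimal value of $f_0$.

The difficulty is that a perturbed point belongs to the domain too, so it must admit a perturbation of its own. We therefore need perturbations that help with the constraints consistent with the data and do almost no harm to any other candidate constraint.

### 4.1. Domains with One Unknown Constraint

Let $\Theta$ be finite and let $(v_\theta)_{\theta\in\Theta}$ be unit vectors in a Euclidean space $V$.

**Definition 3 (Sharing).** A *$(\kappa,\eta)$-sharing* of $(v_\theta)$ consists of $M\ge1/\eta$ maps $\pi_1,\dots,\pi_M$ on $\Theta$, called *shares*, and vectors $z_{\theta,i}\in V$ with the following properties for all $\theta,\theta'$ and $i$.

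- **(S1)** $\sum_iz_{\theta,i}=0$, and $\|\sum_ic_iz_{\theta,i}\|^2\le\kappa\sum_ic_i^2$ for all $c\in\mathbb R^M$.
- **(S2)** $\langle z_{\theta,i},v_\theta\rangle=0$ and $\langle z_{\theta,i},v_{\theta'}\rangle\ge-\eta$.
- **(S3)** $\langle z_{\theta,i},v_{\theta'}\rangle\ge1/2$ whenever $\theta'\ne\theta$ and $\pi_i(\theta')=\pi_i(\theta)$.

Fix bits $\tau_\theta\in\{0,1\}$ and numbers $R\ge1$ and $0<\varepsilon\le1/(32R^2)$. Define

$$h(\zeta)=\frac{\|\zeta\|^2}{R^2}+2\max_{\theta\in\Theta}\langle-v_\theta,\zeta\rangle_+,\qquad Q=\{(\zeta,b):h(\zeta)\le b\le16\},$$

$$D_\theta=\bigl\{(\sqrt\varepsilon\,\zeta,\varepsilon b):(\zeta,b)\in Q,\ \ b+\langle v_\theta,\zeta\rangle\ge\tau_\theta\bigr\}. \tag{3}$$

Each $D_\theta$ is a known convex body cut by one half-space. It contains $(0,2\varepsilon)$, and it lies in $E$ because $16R^2\varepsilon+256\varepsilon^2\le1$.

If $\tau_\theta=0$, the origin is feasible and minimizes $f_0$. If $\tau_\theta=1$, then with $a=\langle v_\theta,\zeta\rangle$ we have $f_0\ge\varepsilon(1-a+a^2/2)\ge\varepsilon/2$ on $D_\theta$. Thus

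$$\mathrm P^\star_\theta=0\ \text{ if }\tau_\theta=0,\qquad \mathrm P^\star_\theta\ge\varepsilon/2\ \text{ if }\tau_\theta=1. \tag{4}$$

**Proposition 2.** Consider a $(\kappa,\eta)$-sharing with $\kappa\ge R^2$. Let $\mathbf I\subseteq[M]$ contain each index independently with a common probability of at least $\nu/M>0$. Let $\mathbf K$ be the intersection of the sets $D_{\theta'}$ over all $\theta'$ whose shares in $\mathbf I$ agree with those of $\theta$. Then $\mathbf K\subseteq D_\theta$ and

$$\operatorname{err}(\mathbf K,D_\theta)\le\varepsilon\min\Bigl\{2,\ 14\Bigl(\eta+\frac{2\kappa}{R^2\nu}\Bigr)\Bigr\}.$$

*Proof.* The inclusion holds because $\theta$ is among the $\theta'$. To bound the error, it therefore suffices to find, for each $x\in D_\theta$, a random point of $\mathbf K$ whose mean is close to $x$. Let $x$ correspond to $(\zeta,b)$. The definition of $h$ gives

$$b+\langle v_{\theta'},\zeta\rangle\ge b/2\ge0\qquad\text{for all }\theta'. \tag{5}$$

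If $b\ge2$, then $x$ lies in every $D_{\theta'}$. If $b<2$, then $(\zeta,2)$ satisfies every constraint. This proves the bound $2\varepsilon$ for each realization of $\mathbf I$.

Now let $b<2$, so that $\|\zeta\|\le\sqrt2R$. Condition on $|\mathbf I|=N$ and put

$$\gamma=\eta+\frac{2\kappa}{R^2(N+1)}.$$

We claim that the conditional directional error is at most $14\gamma\varepsilon$. For $\gamma>1$ this follows from the bound $2\varepsilon$. For $\gamma\le1$ we have $N\ge1$, and we set

$$\boldsymbol\xi=\frac1N\sum_{i\in\mathbf I}z_{\theta,i}.$$

The set $\mathbf I$ is a uniform $N$-subset. By (S1), $\mathbb E\boldsymbol\xi=0$ and $\|\boldsymbol\xi\|^2\le\kappa/N\le\gamma R^2$. By duality, (S1) also gives $\sum_i\langle z_{\theta,i},\zeta\rangle^2\le\kappa\|\zeta\|^2$. Sampling without replacement does not increase the variance of a mean, and $1/M\le\eta\le\gamma$, so

$$\mathbb E\langle\boldsymbol\xi,\zeta\rangle^2\le\frac{\kappa\|\zeta\|^2}{MN}\le2\gamma^2R^4.$$

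Hence $\boldsymbol\beta=4|\langle\boldsymbol\xi,\zeta\rangle|/R^2+8\gamma$ satisfies

$$0\le\boldsymbol\beta\le4\sqrt2+8<14,\qquad\mathbb E\boldsymbol\beta\le14\gamma.$$

Consider the point $(\zeta+2\boldsymbol\xi,\ b+\boldsymbol\beta)$. It lies in $Q$, because (S2) gives

$$h(\zeta+2\boldsymbol\xi)\le h(\zeta)+\frac{4|\langle\boldsymbol\xi,\zeta\rangle|+4\|\boldsymbol\xi\|^2}{R^2}+4\eta\le b+\boldsymbol\beta\le16.$$

It satisfies the constraint of $\theta$, because $\langle\boldsymbol\xi,v_\theta\rangle=0$. It satisfies the constraint of every other $\theta'$ in the intersection, by (5) and because $2\langle\boldsymbol\xi,v_{\theta'}\rangle\ge1$ by (S3). After scaling, it is therefore a point of $\mathbf K$ with mean $x+(0,\varepsilon\mathbb E\boldsymbol\beta)$. This proves the claim.

Finally, $|\mathbf I|$ is binomial with mean at least $\nu$, so $\mathbb E[1/(|\mathbf I|+1)]\le1/\nu$. ∎

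In the models below, each sample reveals each pair $(i,\pi_i(\theta))$ independently, with a probability that does not depend on $\theta$. The estimator $\mathbf D_m$ is the intersection of all $D_{\theta'}$ consistent with the first $m$ samples. It satisfies Assumption 2, and further information can only reduce its directional error.

### 4.2. The Dimension-Free Rate

We need a sharing in which $k$ shares hide a bit, while $\kappa$ and $1/\eta$ are both of order $k$. The shares in the next lemma are those of replicated secret sharing [15]. The vectors are chosen so that (S2) follows from monotonicity.

**Lemma 4.** For every $k\in\mathbb N$ there are a $(4k,1/(4k))$-sharing and bits $\tau_\theta$ such that, for uniform $\theta$, the bit $\tau_\theta$ is fair and independent of any $k$ shares.

*Proof.* Put $\kappa=4k$ and $M=\kappa^3$. A parameter $\theta$ assigns a bit $\theta_T$ to every $k$-subset $T\subseteq[M]$. Let

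$$\pi_i(\theta)=(\theta_T)_{T\not\ni i},\qquad\tau_\theta=\sum_T\theta_T\bmod2.$$

Any set of at most $k$ indices lies in some $T$, and none of its shares contains $\theta_T$. This proves the statement about $\tau_\theta$.

Let $\mathbf U\subseteq[M]$ contain each index independently with probability $1/\kappa$. For $U\subseteq[M]$, let $v_\theta(U)$ be the standard basis vector labelled by the restriction $(\theta_T)_{T\cap U=\emptyset}$. Let $V$ be the space of functions of $U$ with values in the span of these finitely many basis vectors, with inner product $\mathbb E\langle v(\mathbf U),v'(\mathbf U)\rangle$. Then $\|v_\theta\|=1$. Define

$$z_{\theta,i}(U)=\kappa\Bigl(1_{\{i\in U\}}-\frac{|U|}M\Bigr)v_\theta(U).$$

These vectors sum to zero over $i$. If $\bar c$ is the average of $c_1,\dots,c_M$, then

$$\Bigl\|\sum_ic_iz_{\theta,i}\Bigr\|^2=\kappa^2\,\mathbb E\Bigl(\sum_i(c_i-\bar c)1_{\{i\in\mathbf U\}}\Bigr)^2\le\kappa\sum_ic_i^2.$$

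This proves (S1).

Given $\theta$ and $\theta'$, let $A$ be the event that $\mathbf U$ meets every $T$ with $\theta_T\ne\theta'_T$. Then $\langle v_\theta(\mathbf U),v_{\theta'}(\mathbf U)\rangle=1_A$, so

$$\langle z_{\theta,i},v_{\theta'}\rangle=\mathbb P[A\mid i\in\mathbf U]-\mathbb E\Bigl[\frac{\kappa|\mathbf U|}M1_A\Bigr].$$

This vanishes when $\theta'=\theta$. The variable $\kappa|\mathbf U|/M$ has mean $1$ and standard deviation at most $\sqrt{\kappa/M}=1/\kappa$. Therefore

$$\langle z_{\theta,i},v_{\theta'}\rangle\ge\mathbb P[A\mid i\in\mathbf U]-\mathbb P[A]-1/\kappa. \tag{6}$$

Adding an element to $\mathbf U$ preserves $A$. Hence $\mathbb P[A\mid i\in\mathbf U]\ge\mathbb P[A]$, which proves (S2).

Finally, let $\theta'\ne\theta$ and $\pi_i(\theta')=\pi_i(\theta)$. Every $T$ on which the two parameters differ contains $i$, so $\mathbb P[A\mid i\in\mathbf U]=1$. At least one such $T$ exists, so $\mathbb P[A]\le k/\kappa=1/4$. Since $1/\kappa\le1/4$, inequality (6) gives (S3). ∎

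We can now prove the main result.

**Theorem 3 (Minimax Lower Bound).** For every $r\in(0,1]$ and $n\in\mathbb N$ there is a finite model of the form (3), satisfying Assumptions 1 and 2, in which every procedure for $f=f_0$ satisfies

$$\max_\theta\ \mathbb E_\theta|\hat{\mathbf P}-\mathrm P^\star_\theta|\ \ge\ 2^{-13}\,n^{-r/(1+r)}.$$

Hence Algorithm 1 is minimax optimal up to an absolute constant, with or without Assumption 2.

*Proof.* Let $k=\lceil n^{r/(1+r)}\rceil$, so that $(n/k)^r\le k$. Use the sharing of Lemma 4 with $R^2=4k$ and $\varepsilon=1/(256k)$. Each sample reveals each share with probability $q=k/(2nM)$. Independently, it reveals $\theta$ itself with probability $1/(4n)$.

We first verify Assumption 1 for $m\le n$, using the shares alone. Since $mq\le1$, each share has been seen with probability $1-(1-q)^m\ge mq/2$. Proposition 2 with $\nu=km/(4n)$ gives

$$\operatorname{err}(\mathbf D_m,D_\theta)\le116\,\varepsilon\min\Bigl\{1,\frac n{km}\Bigr\}\le116\,\varepsilon\Bigl(\frac n{km}\Bigr)^r\le\frac12m^{-r}. \tag{7}$$

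Now let $m>n$. The estimator is exact once $\theta$ has been revealed. Conditionally on no such revelation, the bound (7) for the first $n$ samples still applies. Hence

$$\operatorname{err}(\mathbf D_m,D_\theta)\le\tfrac12e^{-m/(4n)}n^{-r}\le\frac nm\,n^{-r}\le m^{-r}. \tag{8}$$

It remains to bound the risk. Give $\theta$ the uniform prior. The first $n$ samples reveal at most $k/2$ shares in expectation, and they reveal $\theta$ with probability at most $1/4$. With probability at least $1/4$, they therefore reveal at most $k$ shares and nothing else. On this event, $\tau_\theta$ is a fair bit given the data. By (4) and Lemma 1, the risk is at least

$$\frac\varepsilon{16}=\frac{2^{-12}}k\ge2^{-13}n^{-r/(1+r)}.\qquad∎$$

### 4.3. Dependence on the Dimension

The space in Lemma 4 has very large dimension. Error-correcting codes give sharings in low dimension, at the price of a larger $\eta$. The next lemma is proved in Appendix A.2.

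**Lemma 5.** Let $\ell\in\mathbb N$ and $\Theta=\mathbb F_2^\ell$.

(a) For each $j\in\mathbb N$ there is an $(M,2^{-j})$-sharing in dimension $12\ell4^j$ with $M=6\ell2^j$ shares. Each share consists of $j+1$ linear functionals of $\theta$.

(b) Suppose the data consist of a random list of linear functionals, whose law does not depend on $\theta$, together with their values. Suppose the list has fewer than $\ell$ distinct members with probability at least $p$. Then the bits $\tau_\theta$ in (3) can be chosen so that every procedure for $f_0$ has risk at least $p\varepsilon/8$.

**Theorem 4 (Sample Overhead in Dimension $d$).** Consider models in $\mathbb R^d$ in which $m$ samples give an inner estimator with directional error at most $\delta$.

(a) If $k\ge\min\{2d+2,1/\delta\}$, then $km$ samples suffice for risk $16\delta$.

(b) For every $J\ge1$ there is $c>0$ with the following property. For all $d,m,k\in\mathbb N$ and $\delta>0$ with $k\le c\min\{d,1/\delta\}$, there is such a model in which every procedure using $km$ samples has risk at least $J\delta$ for $f_0$.

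*Proof.* Part (a) follows from Proposition 1.

For (b), let $j$ be the least integer with $2^j\ge672J$, and put $\ell=2k(j+1)2^j$. Use Lemma 5(a) with $R^2=M$ and $\varepsilon=2^j\delta/42$. If $c$ is small enough in terms of $J$, then $12\ell4^j+1\le d$ and $32M\varepsilon\le1$. The construction (3) thus fits in the unit ball of $\mathbb R^d$.

Choose the sampling probability so that $m$ samples reveal each share with probability $2^j/M$. Proposition 2 with $\nu=2^j$ bounds the directional error by $42\cdot2^{-j}\varepsilon=\delta$.

In expectation, $km$ samples reveal at most $k(j+1)2^j=\ell/2$ distinct functionals. Lemma 5(b) with $p=1/2$ gives risk at least $\varepsilon/16\ge J\delta$. ∎

Combining codes at several scales recovers the rate of Theorem 3 in sublinear dimension. The proof is in Appendix A.2.

**Theorem 5 (Sublinear Dimension).** There are absolute constants $c,C>0$ with the following property. For $r\in(0,1/2]$ and $n\ge2$, there is a model satisfying Assumptions 1 and 2, in dimension at most $Cn^{2r/(1+r)}\log^2n$, in which every procedure for $f_0$ has risk at least $c\,n^{-r/(1+r)}/\log^3n$.

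### 4.4. Comments on the Lower Bounds

**Remark 4.** For convex $1$-Lipschitz objectives, the minimax rate under Assumptions 1 and 2 is $n^{-r/(1+2r)}$. To see this, put $k=\lceil n^{2r/(1+2r)}\rceil$.

For the upper bound, split the data into $k$ equal batches and average the selections (2) for $x^\star$. The convex hull of the $k$ estimates is then within expected distance $O(k^{-1/2})$ of $x^\star$.

For the lower bound, repeat the proof of Theorem 3 with the scaling $(\varepsilon\zeta,\varepsilon b)$ in (3), with $\varepsilon=1/(256\sqrt k)$, and with $f(x)=\|x\|$. The domains lie in $E$, and (4) still holds. Proposition 2 is unchanged, because its proof shifts the mean only in the last coordinate. Finally, (7) follows from $(n/k)^r\le\sqrt k$.

The sample overhead is therefore $1/\varepsilon$ for smooth objectives and $1/\varepsilon^2$ for Lipschitz objectives. In both cases it equals the LMO complexity [4].

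Theorem 4 is sharp at a prescribed accuracy, and Theorem 3 is sharp for a prescribed rate. We have not determined the exact joint dependence on $n$ and $d$ under Assumptions 1 and 2, nor whether polynomial dimension suffices in Theorem 3 when $r>1/2$.

## 5. Examples

**Averages of Random Sets.** Let the samples be random sets $\mathbf Z_i\in\mathscr D$, such as the capacities of randomly drawn units. Let $D$ have support function $\mathbb E\sigma_{\mathbf Z_1}$, and let $\mathbf D_m=\frac1m\sum_{i\le m}\mathbf Z_i$. For each unit vector $u$, the value $\sigma_{\mathbf D_m}(u)$ is a sample mean of variables in $[-1,1]$. Assumption 1 holds with $r=1/2$, so Algorithm 1 has risk at most $23n^{-1/3}$ in every dimension.

No dimension-free Hausdorff bound is available, for the same reason as in [10]. Let $\mathbf Z_i$ be the convex hull of $0$ and a uniformly random subset of the standard basis. If $d\ge2^m$, then with probability at least $1-1/e$ some basis vector is absent from all $m$ samples. In that direction, the support functions of $\mathbf D_m$ and $D$ differ by $1/2$.

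**Convex Hulls of Feasible Points.** Let $\mathbf D_m$ be the convex hull of $m$ independent points of $D$, as in [1, Section 5.1]. Suppose every cap of $D$ of depth $t\le2$ has probability at least $ct^{1/r}$. Then

$$\operatorname{err}(\mathbf D_m,D)\le\int_0^\infty e^{-cmt^{1/r}}\,dt\le(cm)^{-r}.$$

Both assumptions hold once $\lceil1/c\rceil$ points are counted as one sample. By Theorem 1 and Remark 2, Algorithm 1 and re-solving both have risk $O(n^{-r/(1+r)})$. Algorithm 1 needs to store only its iterate and the best point of the current batch.

## A. Additional Proofs

### A.1. Proofs of Section 3

*Proof of Theorem 2(b).* Put $\varepsilon=n^{-r/2}/8$ and let $M\ge2$ be large. In $\mathbb R^M\times\mathbb R$, define

$$D_0=\{(y,t):y\ge0,\ 8\varepsilon\|y\|^2\le t\le4\varepsilon\},$$

$$D_i=D_0\cap\{t+\sqrt\varepsilon\,y_i\ge\varepsilon\}\qquad(i\in[M]).$$

These sets belong to $\mathscr D$. As in (4), $\mathrm P^\star_0=0$ and $\mathrm P^\star_i\ge\varepsilon/2$.

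Under $\theta=0$ the samples are uniform on $[M]$, and under $\theta=i$ they all equal $i$. Let $\mathbf D_m=D_{\mathbf Z_1}$ if $m\le n$ or if all $m$ samples coincide. Otherwise let $\mathbf D_m=D_0$. Assumption 2 holds, and the estimator is exact when $\theta\ne0$.

Now let $\theta=0$ and $(y,t)\in D_0$. If $t\ge\varepsilon$, this point lies in every $D_i$. If $t<\varepsilon$, then $\|y\|^2\le1/8$. Since $\varepsilon\le1/8$, the point

$$\bigl(y+\sqrt\varepsilon\,e_i,\ \ t+8\varepsilon(2\sqrt\varepsilon\,y_i+\varepsilon)\bigr)$$

has last coordinate at most $4\varepsilon$ and lies in $D_i$. Here $e_i$ is the $i$-th standard basis vector. The average of these points over $i$ is within $8\varepsilon^2+O(M^{-1/2})$ of $(y,t)$, which is at most $n^{-r}$ for large $M$. This verifies Assumption 1 for $m\le n$. For $m>n$, the directional error is at most $M^{1-m}\le m^{-r}$.

The sequence $\mathbf D_1,\dots,\mathbf D_n$ has the same law under $\theta=0$ as under a uniform $\theta\in[M]$. Give these two alternatives equal prior weight. Lemma 1, applied to this sequence with $p=1$, gives risk at least $\varepsilon/4=n^{-r/2}/32$.

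For the last claim, use the same samples and estimator with $D_0=\{(0,0)\}$ and $D_i=\{(e_i,0)\}$. For $m\le n$ the directional error is at most $M^{-1/2}$, so Assumption 1 again holds for large $M$. The optimal values are $0$ and $1/2$, so the risk is at least $1/4$. ∎

### A.2. Proofs of Section 4

*Proof of Lemma 5.* (a) Choose $M$ independent uniform linear maps $\pi_i:\mathbb F_2^\ell\to\mathbb F_2^{j+1}$. The number of them that vanish at a fixed nonzero vector is binomial with mean $3\ell$. By the Chernoff bound, it exceeds $6\ell=2^{-j}M$ with probability at most $e^{-\ell}$. Since $2^\ell e^{-\ell}<1$, we can fix the maps so that distinct parameters agree on at most a fraction $2^{-j}$ of the shares.

Using an orthonormal basis indexed by $[M]\times\mathbb F_2^{j+1}$, put

$$v_\theta=M^{-1/2}\sum_ie_{i,\pi_i(\theta)},\qquad z_{\theta,i}=\sqrt M\,e_{i,\pi_i(\theta)}-v_\theta.$$

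Then $\sum_ic_iz_{\theta,i}=\sqrt M\sum_i(c_i-\bar c)e_{i,\pi_i(\theta)}$, which gives (S1). Moreover,

$$\langle z_{\theta,i},v_{\theta'}\rangle=1_{\{\pi_i(\theta)=\pi_i(\theta')\}}-\langle v_\theta,v_{\theta'}\rangle.$$

The last inner product is the fraction of shares on which $\theta$ and $\theta'$ agree. This gives (S2) and (S3).

(b) Consider $\tau_\theta=w\cdot\theta$ for $w\in\mathbb F_2^\ell$. If fewer than $\ell$ functionals are revealed, a uniform $w$ lies outside their span with probability at least $1/2$. Hence some fixed $w$ lies outside the revealed span with probability at least $p/2$. On that event, under the uniform prior, $\tau_\theta$ is a fair bit given the data. The claim follows from (4) and Lemma 1. ∎

*Proof of Theorem 5.* Let $k=\lceil n^{r/(1+r)}\rceil$. Choose the integer $\Lambda$ with $\sqrt k<2^\Lambda\le2\sqrt k$, and put $\ell=4k\Lambda^2$. For each level $j\in[\Lambda]$, take the sharing of Lemma 5(a), with $M_j=6\ell2^j$ shares and unit vectors $v^j_\theta$. Define

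$$v_\theta=\Lambda^{-1/2}(v^1_\theta,\dots,v^\Lambda_\theta).$$

Place the vectors $z$ of level $j$ in the $j$-th block and multiply them by $\sqrt\Lambda$. This gives a $(\Lambda M_j,2^{-j})$-sharing of $(v_\theta)$ for every $j$.

Use (3) with $R^2=12\Lambda\ell$ and $\varepsilon=1/(32R^2)=1/(1536k\Lambda^3)$. The dimension is

$$1+\sum_{j\le\Lambda}12\ell4^j\le1+256k^2\Lambda^2.$$

Each sample reveals each share of level $j$ with probability $k/(nM_j)$. Independently, it reveals all $\ell$ coordinates of $\theta$ with probability $1/(4n)$. Let $m\le n$ and $s=km/n$. Proposition 2 applies at every level with $\nu=s/2$, so

$$\operatorname{err}(\mathbf D_m,D_\theta)\le\varepsilon\min\Bigl\{2,\ 14\min_{j\in[\Lambda]}\bigl(2^{-j}+2^{j+1}/s\bigr)\Bigr\}.$$

If $s\ge1$, choose $j\in[\Lambda]$ with $\sqrt s<2^j\le2\sqrt s$, which gives the bound $70\varepsilon s^{-1/2}$. If $s<1$, use the bound $2\varepsilon$. Since $r\le1/2$, the error is in both cases at most

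$$70\,\varepsilon s^{-r}\le70\,\varepsilon k\,m^{-r}\le\tfrac12m^{-r}.$$

The argument for (8) extends Assumption 1 to all $m$.

The shares seen in $n$ samples contain, in expectation, at most $k\sum_{j\le\Lambda}(j+1)\le\ell/2$ functionals. The whole parameter is revealed with probability at most $1/4$. Lemma 5(b) therefore applies with $p=1/4$ and gives risk at least $\varepsilon/32$. Since $\Lambda=O(\log n)$, the theorem follows. ∎
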